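# Keeping the Best Samples Makes Sequential Classification-Based Optimization as Slow as Uniform Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential classification-based optimizer SRACOS draws solutions from a box that separates a good stored solution from the stored bad ones, called negatives. Its memory is bounded, so it must forget one solution after each evaluation. The standard strategy forgets the worst one, and experiments have suggested that this choice is immaterial. In this paper, we ask what the choice costs. On a class of functions that includes Sphere and Ackley, we prove that the standard strategy needs as many queries as uniform search, up to a constant factor, for every fixed memory size. We then determine the best complexity that any strategy can reach with the same learner. For coming within distance $\xi$ of the optimum in $n\ge2$ dimensions, it is $\Theta(\xi^{-n})$ with one stored negative, $\Theta(\xi^{-(n-1)})$ with two, and $\Theta(\log\frac1\xi)$ with three. No larger memory improves on this order. Three well-chosen negatives are thus exponentially better than any fixed number of best ones.

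## Introduction

Classification-based optimization learns to separate good solutions from bad ones and samples from the region classified as good. RACOS (Yu, Qian, and Hu 2016) does this with random axis-parallel boxes. Hu, Qian, and Yu (2017) made it sequential by training on a small store of past solutions. The resulting algorithm, SRACOS, is the default solver of the ZOOpt toolbox (Liu et al. 2018). They tried three strategies for maintaining the store, observed nearly identical convergence curves, and adopted worst replacing (WR).

The published theory of these methods is conditional on the quality of the classifiers. The bounds of Hu, Qian, and Yu (2017) assume an error-target dependence and a shrinking rate. Han et al. (2025) criticized these conditions and assumed instead that every hypothesis covers a fixed fraction of the target set. Hashimoto, Yadlowsky, and Duchi (2018) obtained linear convergence for a different scheme with sufficiently accurate classifiers. None of these results determines the rate of SRACOS with its own learner, or the effect of the replacing strategy on that rate.

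In this paper, we give both. Under WR, at every scale there is a constant probability that the stored negatives end up on one side of each positive solution in every coordinate. The box then has constant volume. Almost any sample could help to shrink it, but WR discards these samples because they are bad. We prove that this reduces SRACOS to the rate of uniform search. We also find the optimal rate over all strategies, which jumps from polynomial to logarithmic between two and three negatives.

Related effects are known for other algorithms. Elitism can be exponentially costly on discrete problems (Doerr and Lengler 2015), and small particle swarms can stagnate on Sphere after an unlucky initialization (Lehre and Witt 2011). The slowdown here arises from every initialization and for every store size. It is not caused by elitism alone, since an elitist evolution strategy with step-size control converges linearly on Sphere (Auger and Hansen 2013).

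The following sections give the background, the results, and the conclusion. All proofs are in the appendix.

## Background

We minimize a measurable function $f$ over $X=[0,1]^n$, with $n\ge2$. Let $x^*$ be a minimizer, let $D_\epsilon=\{x: f(x)-f(x^*)\le\epsilon\}$, and let $|\cdot|$ denote volume. Let $T$ be the index of the first query in $D_\epsilon$. The $(\epsilon,\delta)$-query complexity (Yu and Qian 2014) is the least $N$ with $\Pr(T\le N)\ge1-\delta$. For uniform search it is $\Theta(1/|D_\epsilon|)$. All our asymptotics are for $\epsilon\to0$ with everything else fixed.

Algorithm 1 is SRACOS, with the continuous learner as stated by Han et al. (2025, Algorithm 2).

---
**Algorithm 1** SRACOS

**Input:** $k,m\ge1$; $r=k+m$; $\lambda\in[0,1]$; a replacing strategy.

**Procedure:**
1. Query $r$ uniform points. The best $k$ are the positives $B^+$, and the others are the negatives $B^-$.
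2. Choose a *parent* $w\in B^+$ uniformly, and set $D=X$.
3. While $D$ contains a negative, draw $(i,z,U)$ uniformly from $\{1,\dots,n\}\times B^-\times(0,1)$. Cut $D$ at $x_i=w_i+U(z_i-w_i)$, keeping the part that contains $w$.
4. With probability $1-\lambda$, reset $D=X$. Query a uniform point $x\in D$.
5. Add $x$ to $B^+$. Remove the worst point of $B^+$ and *offer* it to $B^-$.
6. The strategy drops either the offered point or one negative, which the offered point then replaces. Go to line 2.
---

A strategy may use the whole history. WR drops the worst of the $m+1$ candidates, which is the meaning that Hu, Qian, and Yu (2017) spell out for $B^+$. Ties are broken by a fixed rule. The *state* of WR-SRACOS is therefore the set of the $r$ best samples so far, and a sample is *accepted* if it enters this set.

**DEFINITION 1** (Non-degenerate Function)
*A function $f$ is non-degenerate of order $\beta>0$ if the following hold:*

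- *$x^*$ is interior to $X$;*
- *the infimum of $f$ outside each neighborhood of $x^*$ exceeds $f(x^*)$;*
- *$g=(f-f(x^*))^{2/\beta}$ is $C^2$ near $x^*$, with a positive definite Hessian $H$ at $x^*$.*

For such a function we write $\xi=\epsilon^{1/\beta}$. The set $D_\epsilon$ lies between two balls of radius $\Theta(\xi)$ about $x^*$, so $|D_\epsilon|=\Theta(\xi^n)$.

## Replacing Strategies

### Algorithm

We compare WR with a strategy that selects negatives by position, which we call cage replacing (CR). Shrinking a region around the best point is an old idea (Luus and Jaakola 1973), and Han et al. (2025) add it to the sampler of SRACOS. CR obtains the same effect through line 6 alone.

Distances are in the maximum norm unless stated otherwise. CR has a parameter $\kappa\ge1$, which must satisfy

$$\operatorname{dist}(x^*,\partial X)\ge1/\kappa,\qquad f(x)\le f(y)\ \Rightarrow\ \|x-x^*\|\le\kappa\|y-x^*\|. \tag{1}$$

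For non-degenerate $f$, every large enough $\kappa$ works. Indeed, $g(x)\ge c\|x-x^*\|^2$ on $X$, and $g(y)\le C\|y-x^*\|^2$ near $x^*$.

---
**Algorithm 2** Cage replacing, for $m\in\{2,3\}$ negatives $z^1,\dots,z^m$

**Input:** $\kappa$; $R=27\kappa$; $L=\lceil4\kappa R\rceil$; $s_j=R^{-j}/2$; $W_0=X$.

**Procedure:** In round $j=0,1,\dots$, do the following. Drop every offered point that is not explicitly stored.
1. Wait until each of the $L^n$ grid subcubes of $W_j$ has received $k$ samples.
2. Let $y=y_{j+1}$ be the best point, $s=s_{j+1}$, and $W_{j+1}=y+[-s,s]^n$.
3. If $m=3$, wait for an offered point in $y+s([4,5]\times[-5,-4]^{n-1})$, and store it as $z^3$.
4. Wait for an offered point in $y-s[12,13]^n$, and store it as $z^1$.
5. Wait for an offered point in $y+s[12,13]^n$, and store it as $z^2$.
---

The points $z^1$ and $z^2$ enclose the optimum. The inner point $z^3$ keeps the learner running long enough to cut all $2n$ sides of the box.

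### Query complexity

**THEOREM 1**
*Let $f$ be non-degenerate, and suppose that $H$ is diagonal or that $k=1$. For every $m$ and every $\delta\in(0,1)$ there is $c>0$ such that, for all small $\epsilon$ and all $\lambda\in[0,1]$, WR-SRACOS satisfies*

$$\Pr\big(T\le c/|D_\epsilon|\big)\le\delta .$$

*Hence, for each $\lambda<1$ and each $\delta$, its $(\epsilon,\delta)$-query complexity is $\Theta(1/|D_\epsilon|)$.*

Theorem 1 holds for each individual function, and with probability as close to one as desired. On these functions, no condition that the classifiers of WR-SRACOS actually satisfy can certify more than a constant-factor gain over uniform search.

The learner of Yu, Qian, and Hu (2016) can also fix all but a few coordinates at the parent's values. The next bound covers this option, as well as any other way of choosing the cuts.

**THEOREM 2**
*Let $f$ be non-degenerate and $k=1$. Replace line 3 by any learner that returns a possibly degenerate box containing $w$. Suppose that in each coordinate, each end of the box lies either on $\partial X$ or within the range of the stored points. Then under WR, for every $\delta\in(0,1)$ there is $c>0$ with $\Pr(T\le c/\xi)\le\delta$ for all small $\epsilon$.*

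Thus no learner of this kind makes WR converge linearly. Changing the strategy does.

**THEOREM 3**
*Let $f$ be non-degenerate, $k\ge1$, and $\lambda,\delta\in(0,1)$. The smallest $(\epsilon,\delta)$-query complexity of Algorithm 1 over all replacing strategies is*

$$\Theta(\xi^{-n})\ \text{ for } m=1,\qquad \Theta(\xi^{-(n-1)})\ \text{ for } m=2,\qquad \Theta(\log\tfrac1\xi)\ \text{ for } m=3 .$$

*CR attains the last two orders whenever (1) holds. For every $m$, every strategy needs $\Omega(\log\frac1\xi)$ queries.*

The threshold of three does not depend on the dimension. It does rely on line 3 being allowed to redraw a negative that is already excluded.

### On synthetic functions

The results apply to both test functions of Hu, Qian, and Yu (2017), after rescaling their domain. Sphere is non-degenerate with $\beta=2$ and diagonal $H$.

Ackley is continuous and has a unique minimizer. With $u=x-x^*$, it has the form $a\|u\|_2+E(u)$, where $a>0$ and, for $u\ne0$,

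$$E=O(\|u\|^2),\qquad \nabla E=O(\|u\|),\qquad \nabla^2E=O(1).$$

Its square is therefore $C^2$ near $x^*$ with Hessian $2a^2I$ there, so it is non-degenerate with $\beta=1$.

For all $k$, $m$ and $\lambda\in(0,1)$, WR-SRACOS thus needs $\Theta(\epsilon^{-n/2})$ queries on Sphere and $\Theta(\epsilon^{-n})$ on Ackley. CR with three negatives needs $\Theta(\log\frac1\epsilon)$ on both.

On Sphere, the order in Theorem 2 is attained without any classifier. It suffices to resample one random coordinate of the best point uniformly, because each coordinate only has to land once within $O(\xi)$ of its optimal value.

## Conclusion

We have shown that the replacing strategy decides whether SRACOS converges linearly or at the rate of uniform search, and that WR gives the latter.

The results have limits. Our proof of Theorem 1 gives no explicit constant, and our constant for CR grows at least exponentially in $n$. They therefore do not contradict experiments with budgets of $20n$ evaluations. Theorem 1 leaves open the case of $k\ge2$ with non-diagonal $H$. When coordinates are fixed, we prove only the weaker bound of Theorem 2.

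## Appendix

Constants $c,C>0$ may change from line to line. In Algorithm 1, distinct samples almost surely differ in every coordinate, and we consider only such states.

In the proofs of Theorems 1 and 2, "value" means the value of $g$, and $G_\rho=\{g<\rho^2\}$. For small $\rho$ this set is open and convex, and it lies between two balls of radius $\Theta(\rho)$ about $x^*$. We assume $\lambda<1$ in these proofs. Their constants do not depend on $\lambda$, and $\Pr(T\le N)$ is a polynomial in $\lambda$, so the case $\lambda=1$ follows by continuity.

### Two lemmas on sampling from boxes

These lemmas concern WR. They use only that $D$ is a box containing the parent.

**LEMMA 1**
*Suppose that $a,p,q>0$ have the following property for all small $\rho$. From every state with best value $\rho^2$, with probability at least $p$, none of the next $p\rho^{-q}$ samples lies in $G_{a\rho}$. Then for every $\delta>0$ there is $c>0$ with $\Pr(T\le c\xi^{-q})\le\delta$ for small $\xi$.*

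*Proof.* We first show that a level is unlikely to be overshot. Given its box $D$, the first sample in $G_\rho$ is uniform on the convex set $K=D\cap G_\rho$. Since $D$ contains a point outside $G_\rho$, the closure of $K$ meets $\partial G_\rho$. If $K$ also meets $G_{\theta\rho}$ for a small $\theta$, it has width at least $c\rho$ in some direction.

The marginal of the uniform law on $K$ in that direction has density at most $n/(c\rho)$. To see this, compare $K$ with the two cones over any cross-section. As $G_{\theta\rho}$ has diameter $O(\theta\rho)$, the sample lies in it with probability at most $C\theta$.

Now fix an integer $J$ and a small $\theta<a$. For $1\le j\le J+1$, let $\rho_j=\xi\theta^{-2j}$, and let $\tau_j$ be the first time $G_{\rho_j}$ is sampled. Then $\tau_{J+1}\le\dots\le\tau_1\le T$, and $\tau_{J+1}>r$ with probability $1-o(1)$.

Except with probability $C\theta$, the best value at $\tau_j$ is at least $(\theta\rho_j)^2$. In that case, for $j\ge2$, the hypothesis gives $\tau_{j-1}-\tau_j>p\rho_j^{-q}$ with conditional probability at least $p$. Hence

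$$\Pr(T\le p\rho_{J+1}^{-q})\le(1-p)^J+CJ\theta+o(1).$$

Choose $J$ large and then $\theta$ small. ∎

**LEMMA 2**
*Start from a state with small best value $\rho^2$, and let $\theta\in(0,1)$. The next $r$ samples in $G_\rho$ form the state when the last of them arrives. With probability at least $\theta^{nr}$, they all have value at least $(1-C\theta)\rho^2$ and, if $k=1$, lie within $C\theta\rho$ of the initial best point.*

*Proof.* The first statement follows from the definition of WR. Given its box, each of these samples is uniform on $K=D\cap G_\rho$. Let $v$ be the parent if the parent lies in $\overline{G_\rho}$. Otherwise let $v$ be the point where a segment from the parent to $K$ crosses $\partial G_\rho$. Then $v\in\overline K$, and $g(v)$ is at least the current best value.

With probability at least $\theta^n$, the sample lies in $v+\theta(K-v)$. It is then within $C\theta\rho$ of $v$, and its value is at least $g(v)-C\theta\rho^2$. If $k=1$, then $v$ is always the current best point. Apply this $r$ times. ∎

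### Proof of Theorem 2

Apply Lemma 2 with a small constant $\theta$. With constant probability we reach a state in $G_\rho$ such that, in some coordinate $i$, the range of the stored points is at distance at least $c\rho$ from $x_i^*$.

For a small constant $a$, the set $G_{a\rho}$ cannot be sampled until some accepted sample leaves this range. Such a sample requires a box that extends from $w$ to $\partial X$ in coordinate $i$. This box has width at least $c$ in that coordinate, so its sample is accepted with probability $O(\rho)$. Lemma 1 therefore applies with $q=1$. ∎

### A lemma on the learner

The box has $2n$ *sides* $e=(i,\sigma)$, with $\sigma=\pm1$. The length of a side is the distance from $w$ to the corresponding face. A coordinate is *open* if at least one of its sides is uncut. Let $\omega$ be the number of open coordinates.

A run of line 3 is *regular* if all its cuts have $U\ge1/2$. For $e=(i,\sigma)$ and $u\ge0$, a run is *$(e,u)$-free* if no cut of side $e$ uses a negative $z$ with $|z_i-w_i|\le u$. Every run is $(e,0)$-free, and a run that leaves side $e$ longer than $u$ is $(e,u)$-free.

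**LEMMA 3**
*There is $C=C(n,m)$ such that, for every state, parent, $e$, $u$ and $\rho\in(0,1]$,*

$$\mathbb E[\rho^{\omega};\ (e,u)\text{-free}]\le C\,\mathbb E[\rho^{\omega};\ (e,u)\text{-free and regular}].$$

*Proof.* Regard the draws as an infinite i.i.d. sequence, of which the run executes a prefix. Fix a set $\Sigma$ of $l\ge1$ sides. Let $A$ be the set of $l$-tuples of draws which, if they come first, are all executed, cut exactly the sides in $\Sigma$, and do not violate freeness.

Suppose that a free run cuts exactly $\Sigma$. The first cuts of these $l$ sides form a tuple in $A$, because omitting the other cuts only enlarges the box. Every cut excludes its own negative, so some negative is not drawn before the last of these $l$ cuts. A union bound over the positions of the $l$ cuts gives

$$\Pr(\text{free, cuts exactly }\Sigma)\le\Pr(A)\sum_{s\ge l}\binom{s-1}{l-1}m\Big(1-\frac1m\Big)^{s-l}=m^{l+1}\Pr(A).$$

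The set $A$ is preserved when any $U$ is increased. Hence, with probability at least $2^{-l}\Pr(A)$, the first $l$ draws lie in $A$ and have $U\ge1/2$. Independently, with probability $(2nm)^{-m}$, the next $m$ draws list the negatives in a fixed order, with $U\ge1/2$ and in a fixed coordinate other than $i$.

The run then ends within these draws. It is free and regular, and it cuts a superset of $\Sigma$, which can only increase $\rho^\omega$. Sum over the at most $4^n$ sets $\Sigma$. ∎

From now on, a reset $D=X$ in line 4 counts as a run with no cuts. Such a run is regular and free, so Lemma 3 remains true.

### Proof of Theorem 1

A *$\rho$-trap* is a state contained in $G_\rho$ in which no positive lies between two negatives in any coordinate.

**LEMMA 4**
*Under the assumptions of Theorem 1, there is $p>0$ such that the following holds for all small $\rho$. From every state with best value $\rho^2$, with probability at least $p$, a $\rho$-trap is reached before $G_{\rho/2}$ is sampled.*

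In a $\rho$-trap every coordinate of every box is open. Thus $|D|\ge c$, and each query changes the state with probability $O(\rho^n)$. Lemma 1 with $q=n$ then gives the lower bound of Theorem 1. The upper bound holds because each query hits $D_\epsilon$ with probability at least $(1-\lambda)|D_\epsilon|$.

The difficulty in Lemma 4 is that the gaps between stored points may have very different orders of magnitude. We handle this by compactness.

*Proof of Lemma 4.* Let $\varphi(S)$ be the probability, starting from state $S$, of reaching a $\rho$-trap before $G_{\rho/2}$ is sampled. Put $\varphi(S)=0$ if $S$ meets $G_{\rho/2}$. Then $\varphi(S)\ge\mathbb E\,\varphi(S_\tau)$ for the state $S_\tau$ at any finite stopping time.

If the lemma fails, there is a sequence of triples $(\rho,\lambda,S)$ with $\rho\to0$ and $\varphi(S)\to0$. We suppress the index, and call any sequence of states with $\varphi\to0$ a *bad state*. We will turn a bad state into a bad trap by a bounded number of moves. This is a contradiction, since the trap has $\varphi=1$.

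The symbols $\lesssim$, $\asymp$, $\ll$ and $o(1)$ refer to the sequence, and we pass to subsequences freely. We replace $x$ by $(x-x^*)/\rho$ and $g$ by $g/\rho^2$. Then $g\to Q(x)=\frac12x^\top Hx$ in $C^1$ on bounded sets. The set $\{g<1\}$ stays bounded, and its distance to each face of $X$ is $\asymp1/\rho$.

**Part 1: Bases.** Apply Lemma 2 with $\theta\to0$ so slowly that $\varphi(S)/\theta^{nr}\to0$. This gives a bad state $S_0$ whose values are all below 1 and tend to 1. We may assume that each point of $S_0$ converges. We call its limit its *base*, and note that $Q=1$ at every base.

Let $Z$ be the set of bases of the positives. A side $(i,\sigma)$ is *downhill* at $\zeta\in Z$ if $\sigma\partial_iQ(\zeta)<0$. Let $\gamma>0$ be the smallest nonzero $|\partial_iQ(\zeta)|$ over $\zeta\in Z$ and all $i$. Since $k=1$ or $H$ is diagonal,

$$\zeta,\zeta'\in Z,\quad \zeta_i=\zeta'_i\quad\Longrightarrow\quad\partial_iQ(\zeta)=\partial_iQ(\zeta'). \tag{2}$$

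Fix $\eta\in(0,\frac12)$ such that, in each coordinate, any two bases either agree or differ by more than $4\eta$. Every point added below will be given a base in $Z$ and will lie within $\eta$ of it.

A positive $w$ with base $\zeta$ *leads* along a downhill side $(i,\sigma)$ if $\sigma w_i>\sigma z_i$ for every worse stored point $z$ whose base has $i$-th coordinate $\zeta_i$. In that case, all negatives on this side of $w$ are at distance at least $2\eta$ in coordinate $i$.

**Part 2: Making a move.** The *type* of a regular run records its parent $w$ and, for each side, either the negative that made the tightest cut or the fact that the side is uncut. There are boundedly many types.

For a given type, let $\ell_e$ be the distance along side $e$ from $w$ to the recorded negative, or to $\partial X$ if $e$ is uncut. The length of side $e$ lies in $[\ell_e/2,\ell_e]$. Put

$$t_i=\min\{1,\max(\ell_{i,+},\ell_{i,-})\}.$$

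Call a box $Y$ *admissible* if it lies in $\prod_i[w_i-\ell_{i,-}/2,\ w_i+\ell_{i,+}/2]$ and its $i$-th edge is $\gtrsim t_i$ for all $i$.

An open coordinate of $D$ has width $\asymp1/\rho$ and $t_i=1$. Any other coordinate has width $\lesssim t_i$. So a run of this type samples an admissible $Y$ with probability $\gtrsim\rho^\omega$. On the other hand, any run, regular or not, produces an accepted sample with probability $\lesssim\rho^\omega$.

Let $\mathcal E$ be an event about the next query with three properties:

- it implies acceptance;
- $\mathbb E[\varphi(\text{next state})\mid\mathcal E]\to0$;
- it is covered by boundedly many events of the form "the parent is $w$ and the run is $(e,u)$-free".

By Lemma 3 and the pigeonhole principle, one of the covering events contains regular runs of a type for which

$$\Pr(\mathcal E)\lesssim\rho^\omega\Pr(\text{this type})\lesssim\Pr(x\in Y)\quad\text{for every admissible }Y. \tag{3}$$

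If $\{x\in Y\}\subseteq\mathcal E$, it follows that adding a suitable point of $Y$ gives a bad state. We call this a *move*. We cannot choose the parent or the type, but we can choose $Y$. The new point inherits its parent's base.

We will use two kinds of move, leaps and steps. A *leap* is possible when $\ell_e\ge2\eta$ for a side $e=(i,\sigma)$ that is downhill at the parent's base $\zeta$. There will be at most $N_0=k+kn^2r^2$ leaps. Let $b_j=b_0\Lambda^j$, with constants chosen below. Before the $j$-th leap, all stored points will be within $3b_{j-1}$ of their bases.

For the $j$-th leap, define $Y$ as follows.

- In coordinate $i$, require $\sigma(x_i-\zeta_i)\in[b_j,2b_j]$.
- In each coordinate $i'\ne i$, take the segment of length $b_{j-1}t_{i'}$ from $w_{i'}$ along the side with the larger $\ell$. Divide it into $r+1$ equal parts, and take the middle third of a part whose interior contains no stored coordinate.

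For $x\in Y$ and every stored $z$, Taylor expansion at the bases gives

$$g(x)\le1-\gamma b_j+C(b_{j-1}+b_j^2)+o(1),\qquad g(z)\ge1-Cb_{j-1}-o(1),$$

where $C$ depends only on $Q$. Choose $\Lambda$ large, and then $b_0$ small. We can then ensure that $3b_{N_0}<\eta$ and that, within $3b_{N_0}$ of each $\zeta\in Z$, values exceed $1/2$ and slopes along its downhill sides are below $-\gamma/2$.

With these choices $Y$ is admissible. The new point is the best by a margin $\gtrsim1$, lies within $2b_j$ of $\zeta$, and leads along $e$. In every coordinate $i'$, including $i$, it is at distance $\gtrsim t_{i'}$ from all older stored points.

**Part 3: Making every positive lead.** For $\zeta\in Z$ and a downhill side $e=(i,\sigma)$, let $F_{\zeta,e}$ be the maximum of $\sigma z_i$ over those $z\in S_0$ whose base has $i$-th coordinate $\zeta_i$. Define the *cell*

$$V_\zeta=\{x:\ g(x)<1,\ \ \sigma x_i\le F_{\zeta,e}\text{ for all downhill }e=(i,\sigma)\}.$$

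Uniformly on this cell, $\nabla Q(\zeta)\cdot(x-\zeta)\ge-o(1)$ and $Q(x)\le1+o(1)$. Since

$$Q(x)=1+\nabla Q(\zeta)\cdot(x-\zeta)+Q(x-\zeta),$$

the cell shrinks to $\zeta$. We give its points the base $\zeta$.

Suppose that $j<k$ leaps have produced a bad state of the following form:

- the $j$ leap points are positive and lead;
- every other positive lies in a cell;
- every negative lies in a cell or belongs to $S_0$.

The state $S_0$ has this form with $j=0$. Samples in cells preserve the form, because they are within $o(1)$ of their bases.

Let $\mathcal E$ be the event that the next sample is accepted and lies in no cell. It eventually occurs, since $\lambda<1$. By conditioning on the state just before its first occurrence, we find a state of the same form with $\mathbb E[\varphi(\text{next state})\mid\mathcal E]\to0$.

We cover $\mathcal E$ as follows. If the parent is a leap point, use its leading side $e$ and $u=0$. If the parent $w$ lies in $V_\zeta$, then $\mathcal E$ requires $\sigma x_i>F_{\zeta,e}$ for some downhill $e=(i,\sigma)$. The run is then $(e,u)$-free with $u=F_{\zeta,e}-\sigma w_i$. By (2), every negative whose base has $i$-th coordinate $\zeta_i$ satisfies $\sigma z_i\le F_{\zeta,e}$, so none of them cuts side $e$ in a free run.

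In both cases the type in (3) has $\ell_e\ge2\eta$. The box $Y$ of a leap consists of accepted points outside the cells, so we can leap, and the form is preserved. After $k$ leaps we have a bad state with two properties:

(a) Every positive leads along a designated side.

(b) The value of each positive differs by $\gtrsim1$ from every other stored value.

**Part 4: Bounding the remaining leaps.** Along a subsequence, the number 1 and the coordinate differences of the stored points fall into $h\le nr^2$ orders of magnitude $\mu_1\ll\dots\ll\mu_h=1$. We will maintain (a), (b) and the following:

(c) Every coordinate difference between two stored points is $\asymp\mu_j$ for some $j$.

Let $d_i(w)$ be the distance in coordinate $i$ from $w$ to the nearest other stored point. The *height* of $w$ is $\sum_ij_i$, where $d_i(w)\asymp\mu_{j_i}$. It is at most $nh$.

From now on, let $\mathcal E$ be acceptance and take $u=0$. Rejected samples leave the state unchanged, so Part 2 applies to every bad state. The type in (3) has $\ell_{i,\pm}\ge d_i(w)$ and $t_i\gtrsim d_i(w)$, and each $t_i$ is $\asymp$ some $\mu_j$.

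If $t_i\gg d_i(w)$ for some $i$, we leap along the designated side of $w$. This preserves (a) and (b).

Otherwise $t_i\asymp d_i(w)$ for all $i$, and we make a *step*. Let $(i,\sigma)$ be the designated side of $w$, so that $t_i\asymp1$. Define $Y$ by

$$\sigma(x_i-w_i)\in[\theta t_i,2\theta t_i],\qquad x_{i'}-w_{i'}\in[\theta^2t_{i'},2\theta^2t_{i'}]\quad(i'\ne i).$$

For a small enough constant $\theta$, this box is admissible and $g(w)-g(x)\asymp\theta$. Moreover, $x$ is adjacent to $w$ in every coordinate order. By (b), it is immediately better than $w$ in the ranking, and (b) is preserved.

These adjacencies show that $x$ leads along the same side as $w$, and that all other positives still lead. We also take the successive values of $\theta$ so small that the total displacement of all steps is below $b_0$. This maintains the distance bound needed for leaps.

For either kind of move, every coordinate $i$ and every older stored point $z$ satisfy $|x_i-w_i|\lesssim t_i$ and $|x_i-z_i|\gtrsim t_i$. Hence

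$$|x_i-z_i|\asymp\max\{t_i,\ |w_i-z_i|\}.$$

So (c) is preserved, and no stored point loses height. The new point is at least as high as its parent was before the move, and strictly higher after a leap. In particular, the minimum height of a positive never decreases.

A leap point enters at the top of the ranking, while a step point enters immediately above its parent. Therefore, after any $k$ further leaps, every positive is one of these leap points or descends from one. The minimum height of a positive has then increased. Thus this part makes at most $knh$ leaps, which justifies the value of $N_0$.

**Part 5: Consecutive steps make a trap.** By Part 4, within boundedly many moves there are $k(m+1)$ consecutive steps. Call each positive present at the start of these steps, together with its stored descendants, a *family*.

Each step puts the child immediately above its parent in the ranking. It also puts the child next to the parent in each coordinate, on a side that is fixed for the family. Hence each family is an interval in the ranking and in every coordinate order. Within a family, every coordinate is monotone in the ranking.

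The family containing the $k$-th best point can change only to a better family, so it changes at most $k-1$ times. It therefore remains the same family $\mathcal F$ for some $m$ consecutive steps. Each of these steps adds a point to $\mathcal F$ or to a better family, and deletes the worst stored point.

At most $m$ points were worse than all of $\mathcal F$, so none of them remains. The negatives are now the $m$ worst members of $\mathcal F$, and they form an interval in every coordinate order. The state is thus a $\rho$-trap that avoids $G_{\rho/2}$. It has $\varphi=1$ and is bad, a contradiction. ∎

### Proof of Theorem 3

**Lower bounds.** Every cut excludes its own negative. If $m=1$, there is a single cut, so all $n$ coordinates are open. If $m=2$, all cuts but the last use the same negative, which can cut only one side in each coordinate. So at least $n-1$ coordinates are open.

A box that meets $D_\epsilon$ has width at least $c$ in each open coordinate. Each query therefore succeeds with probability $O(\xi^n)$ if $m=1$, and $O(\xi^{n-1})$ if $m=2$. A union bound gives the first two lower bounds.

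For general $m$, we bound the progress per query, in the spirit of Jägersküpper (2007). Let $\Delta$ be the smallest gap among the first coordinates of $x^*$ and the stored points. Initially $\mathbb E\log(1/\Delta)<\infty$.

A run makes at most $m^2$ draws in expectation, since it has ended once every negative has been drawn. So, except with probability $m^2v$, all its cuts have $U>v$, and then $D$ has width at least $v\Delta$ in the first coordinate. For $v\in(0,1)$, the next gap $\Delta'$ thus satisfies

$$\Pr(\Delta'\le v^2\Delta\mid\text{past})\le\big(m^2+2(r+1)\big)v .$$

The positive part of each increment of $\log(1/\Delta)$ therefore has bounded expectation. At time $T$ the successful sample is stored, so $\Delta\le C\xi$. Markov's inequality gives $\Pr(T\le N)\le CN/\log\frac1\xi$.

**Upper bounds.** For $m=1$, the uniform samples suffice. For $m=2$ and $m=3$ we use CR.

Suppose that $x^*\in W_j$, which holds for $j=0$. After line 1 of round $j$, there are $k$ samples within $2s_j/L\le s_{j+1}/(2\kappa)$ of $x^*$. By (1), every positive from then on is within $s_{j+1}/2$ of $x^*$. This has three consequences:

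- $x^*\in W_{j+1}$, so the argument continues by induction;
- all later parents are within $s_{j+1}$ of $y_{j+1}$;
- samples in the zones of lines 3–5 cannot be positive, so they are offered at once.

These zones lie within $13.5\,s_{j+1}=s_j/(2\kappa)$ of $x^*$. They are therefore contained in $W_j$: for $j=0$ by (1), and for $j\ge1$ because $\|y_j-x^*\|\le s_j/2$.

Round 0 has finite expected length because $\lambda<1$. Each round $j\ge1$ waits for boundedly many hits of *targets*, namely subcubes and zones, each of volume at least $cs_j^n$.

Consider a negative that was stored with center $y$ and scale $s$. A cut by it with $U\ge1/2$ falls on its own side of $y$. The cut is at distance at least $5.5s$ from $y$ for $z^1$ and $z^2$, and at least $1.5s$ for $z^3$.

For $m=3$, consider the run that cuts every coordinate with both $z^1$ and $z^2$, and then cuts once with $z^3$, always with $U\ge1/2$. The last cut is in coordinate 2 during line 5, and in coordinate 1 otherwise. There are three cases.

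- During lines 1 and 3, all negatives have scale $s_j$. The first $2n$ cuts retain $z^3$, and the final box contains $W_j$.
- During line 4, only $z^3$ is new. The first $2n$ cuts retain $W_j$, which contains $z^3$. The last cut is on side $(1,+)$ and retains the target.
- During line 5, $z^3$ and $z^1$ are new. The first $2n$ cuts retain $z^3$ and the target. The last cut is on side $(2,-)$ and retains the target.

In each case $z^3$ survives until the last cut, so the run is executed in full. It has probability $(6n)^{-(2n+1)}$. Its box lies between $z^1$ and $z^2$, and so has volume at most $(26s_j)^n$. Each query thus hits a given current target with probability bounded below, and each round takes $O(1)$ expected queries.

For $m=2$, use the run that cuts coordinate 1 with $z^1$ and then with $z^2$, with $U\ge1/2$. Its box contains the target and has volume at most $26s_j$. Round $j$ then takes $O(s_j^{-(n-1)})$ expected queries.

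The best point lies in $D_\epsilon$ once $s_j\le c\xi$. Summing over the rounds gives $\mathbb ET=O(\log\frac1\xi)$ for $m=3$ and $\mathbb ET=O(\xi^{-(n-1)})$ for $m=2$. Markov's inequality completes the proof. ∎
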